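\documentclass{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Average values of functionals and concentration on $L^p$ balls for arbitrary discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The average value $EY$ and the variance $DY$ of a functional $Y$ on the unit ball of real $L^p[0,1]$ are defined as limits over finite-dimensional sections. For step functions on equal cells and $p\geq1$, Liu computed $EY$ for integral functionals and obtained $DY=0$ and the exchange formula $Eh(Y)=h(EY)$. We treat every $0<p<\infty$ and every sequence of subspaces whose dimensions tend to infinity. Our basic result is that the ball of any $n$-dimensional subspace of $L^p$, $0<p\leq2$, has Gaussian concentration, with an exponent of the optimal order $c_pn\varepsilon^2$. This extends the Gromov--Milman inequality for these spaces to $p=1$, where uniform convexity fails, and to $p<1$, where convexity fails. Hence $DY=0$ for all uniformly continuous functionals. For integral functionals satisfying a growth condition, $EY$ is given along a subsequence by a finite-dimensional integral against a limit law. No subsequence is needed for splines on uniform meshes, trigonometric polynomials or algebraic polynomials. For $p\leq2$ we determine all limit laws: they are exactly the Gaussian scale mixtures whose $p$-th absolute moment is at most one.

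\section{Introduction}

In statistical physics, a quantity depending on very many degrees of freedom is usually almost constant. G\^{a}teaux and L\'{e}vy [1] met this phenomenon when they averaged functionals over a ball of $L^2$. Such a ball has no uniform distribution, so they averaged over step functions with $n$ steps and let $n$ grow.

Liu [2] carried out this programme for $p$-norm balls with $p\geq1$. His main results (theorems 3--6 of [2]) state, under conditions on $g$ and $h$, that on the unit ball the functional $Y=\int g(x(t_1),\cdots,x(t_m))\dd t_1\cdots\dd t_m$ satisfies
\begin{equation}\label{liu}
EY=\int g\,\dd\rho_p^{\otimes m},\qquad DY=0,\qquad Eh(Y)=h(EY),
\end{equation}
where $\rho_p$ has density proportional to $\mathrm{e}^{-|u|^p/p}$. He calls $DY=0$ concentration without measure. He also found that $EY$ changes when the cells have unequal lengths. This raises three questions. Which parts of (\ref{liu}) hold for every discretization? Does $EY$ exist when we use continuous functions, such as polynomials, instead of step functions? Which values can $EY$ take?

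To make them precise, fix $0<p<\infty$. Let $\|x\|=(\int_0^1|x(t)|^p\dd t)^{1/p}$ on the real space $L^p=L^p[0,1]$, and put
\begin{equation*}
M=\{x:\|x\|\leq1\},\qquad r=\min(p,1),\qquad q=\max(p,2).
\end{equation*}
Then $\|x+y\|^r\leq\|x\|^r+\|y\|^r$. Other radii are obtained by scaling. The positive constants $c,C$ may change from line to line, and depend only on $p$ and on any subscripts shown.

\textbf{Definition 1}. For a subspace $V\subset L^p$ of finite dimension $n\geq1$, let $\lambda_V$ be the uniform distribution on $M_V=M\cap V$. Let $X_V$ have law $\lambda_V$, and let $E_VY$ and $D_VY$ be the mean and variance of $Y(X_V)$. A \emph{discretization} is any sequence $(V_j)$ of such subspaces with $\dim V_j\rightarrow\infty$. We put $EY=\lim E_{V_j}Y$ and $DY=\lim D_{V_j}Y$ when the limits exist.

\textbf{Definition 2}. Let $T$ be uniform on $[0,1]$. For $x\in L^p$, let $\nu_x$ be the law of $(T,x(T))$, and let $\nu_V=\int\nu_x\,\lambda_V(\dd x)$. A discretization has the \emph{limit law} $\nu$ if $\nu_{V_j}\rightarrow\nu$ weakly on $[0,1]\times\R$.

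\textbf{Remark 1}. Step functions on $j$ equal cells give the averages in (\ref{liu}). We write points of $[0,1]\times\R$ as $(t,u)$. Since $\int|u|^p\dd\nu_V=E\|X_V\|^p=n/(n+p)$, the measures $\nu_V$ are tight. So every discretization has a subsequence with a limit law.

Earlier work goes beyond (\ref{liu}) in two directions. The first concerns the distribution of coordinates in a fixed basis. Limit theorems are known for $\ell_p^n$ [3,4], for Orlicz balls [5,6] and for Lorentz balls [7,8], and Arnese and Lacker [9] prove approximate independence of typical coordinates of log-concave vectors with bounded correlation matrices. The limit theorems use the symmetry under permutations of coordinates, which the $L^p$ ball of a space of polynomials generally lacks.

The second direction, which is the closest to this paper, is concentration of measure. Gromov and Milman [10] proved it for uniformly convex balls; a short proof is in [11]. This covers all subspaces of $L^p$ for $1<p<\infty$, with a constant that tends to zero as $p\rightarrow1$. Arias-de-Reyna and Villa [12] reached $p=1$ for the space $\ell_1^n$ itself, that is, for step functions. Barthe and Klartag [13] proved Poincar\'{e} inequalities for sections of $\ell_p^n$ balls with $1\leq p\leq2$, and the Kannan--Lov\'{a}sz--Simonovits conjecture has recently been resolved (see [9]). These last two results concern convex bodies and give exponential, rather than Gaussian, tails.

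We prove that for every $0<p<\infty$, every $n$-dimensional $V\subset L^p$ and all nonempty Borel sets $A,B\subset M_V$,
\begin{equation*}
\lambda_V(A)\lambda_V(B)\leq\mathrm{e}^{-cn\dist(A,B)^q},\qquad \dist(A,B)=\inf_{x\in A,\,y\in B}\|x-y\|.
\end{equation*}
To our knowledge this is new for $0<p\leq1$. For $p>1$ it is due to Gromov and Milman, except that our constant stays bounded below on $1\leq p\leq2$. From it we deduce the answer to the first question for all $p$, to the second for three classical families of subspaces and all $p$, and to the third for $p\leq2$.

Several ingredients come from elsewhere. Gaussian mixtures were applied to sections of $\ell_p^n$ balls by Eskenazis, Nayar and Tkocz [14] and in [13]. The idea that the mixing measure of a non-convex model can be log-concave, thanks to the Gaussian determinant, appears in the work of Brydges and Spencer [15] on gradient fields; see also [16], and [17] for related decompositions. Our mixing weights imitate the LePage series of a stable variable [18], and the passage from the Pr\'{e}kopa--Leindler inequality to concentration follows Maurey [19]. The new step is lemma 2, in which a gain in the determinant pays for comparing Gaussian measures with different covariances.

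Section 2 proves the concentration inequality. Section 3 derives the average values, the vanishing of the variance and the exchange formulas. Section 4 studies the dependence on the discretization, and section 5 concludes.

\section{The distribution of points in finite-dimensional sections of the ball}

In this section $\dim V=n$. Let $\mu_V$ be the probability measure on $V$ with density proportional to $\mathrm{e}^{-\|x\|^p}$, and let $Z_V$ have this law. By polar coordinates, $\|Z_V\|^p$ is a Gamma variable with parameter $n/p$, and $P(\|X_V\|\leq s)=s^n$. For both vectors the direction is independent of the norm, and the two directions have the same law. We couple the vectors so that their directions coincide. Chernoff's bound for the Gamma law then gives
\begin{equation}\label{polar}
P(\|X_V-Z_V/L\|>\delta)\leq C\mathrm{e}^{-cn\delta^2}\quad(0<\delta\leq1),\qquad L=(n/p)^{1/p}.
\end{equation}

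We use the Pr\'{e}kopa--Leindler inequality [20]: if $f_0,f_1,f$ are nonnegative measurable functions on a Euclidean space and $f(\frac{x+y}{2})^2\geq f_0(x)f_1(y)$ for all $x,y$, then $(\int f)^2\geq\int f_0\int f_1$. We also use its standard consequences that marginals of log-concave functions are log-concave, and that a measure $\Pi$ with a log-concave density satisfies $\Pi((1-s)A+sB)\geq\Pi(A)^{1-s}\Pi(B)^s$ for $0<s<1$.

Let $0<p<2$, and let $\cL=(\ell_1,\cdots,\ell_N)$ be a family of linear functionals spanning the dual of $V$. For $\gamma\in\Omega=(0,1)^N$ and Borel $A\subset V$, put
\begin{equation*}
Q_\gamma(x)=\sum_{i=1}^N\gamma_i^{-2/p}\ell_i(x)^2,\quad f_\cL(x)=\int_\Omega\mathrm{e}^{-Q_\gamma(x)}\dd\gamma,\quad J_A(\gamma)=\int_A\mathrm{e}^{-Q_\gamma(x)}\dd x.
\end{equation*}
Let $\mu_\cL$ be the probability measure with density proportional to $f_\cL$. It is a mixture of the Gaussian laws with densities $\mathrm{e}^{-Q_\gamma}/J_V(\gamma)$. The mixing law $\Pi$ on $\Omega$ has density proportional to $J_V$.

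\textbf{Lemma 1}. For $0<p<2$ there is a sequence of families $\cL$ along which $f_\cL(x)\rightarrow\mathrm{e}^{-\|x\|^p}$ and $f_\cL(x)\leq\mathrm{e}^{-c\|x\|^p}$ for all $x\in V$. Hence $\mu_\cL\rightarrow\mu_V$ in total variation, with convergence of all moments.

\textbf{Proof}. We have $f_\cL(x)=\prod_i\phi(\ell_i(x))$, where $\phi(u)=\int_0^1\exp(-s^{-2/p}u^2)\dd s$. A change of variable gives
\begin{equation*}
1-\phi(u)=|u|^p\int_0^{|u|^{-p}}\bigl(1-\exp(-s^{-2/p})\bigr)\dd s.
\end{equation*}
Since $p<2$, the last integral has a finite limit $\kappa>0$ as $u\rightarrow0$. It exceeds $\frac12$ for $|u|\leq1$, while $\phi(u)\leq\mathrm{e}^{-u^2}$ always. Therefore $\phi(u)\leq\mathrm{e}^{-|u|^p/2}$ for all $u$, and $-\log\phi(u)\sim\kappa|u|^p$ at zero.

Approximating a basis of $V$ by simple functions, we get families with $\kappa\sum_i|\ell_i(x)|^p\rightarrow\|x\|^p$ uniformly on $M_V$. Replacing each $\ell_i$ by $k$ copies of $k^{-1/p}\ell_i$ does not change this sum, so we may also assume that $\max_i|\ell_i(x)|\rightarrow0$. After discarding finitely many families, both assertions on $f_\cL$ follow. The rest is dominated convergence. $\Box$

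The next lemma is the heart of the paper.

\textbf{Lemma 2}. Let $0<p<2$ and $b=p\,2^{-4-2/p}$. Let $A,B\subset V$ be nonempty Borel sets, $\gamma,\gamma'\in\Omega$ and $\bar\gamma=(\gamma+\gamma')/2$. Then
\begin{equation}\label{key}
\sqrt{J_A(\gamma)J_B(\gamma')}\leq\mathrm{e}^{-b\Delta}J_V(\bar\gamma),\qquad\Delta=\inf_{x\in A,\,y\in B}Q_{\bar\gamma}(x-y).
\end{equation}

\textbf{Proof}. Put $\alpha=p/2<1$, and write $Q,Q',\bar Q$ for the three forms. The inequality does not depend on the normalization of Lebesgue measure. Diagonalizing $Q$ and $Q'$ simultaneously and rescaling, we choose a basis $e_1,\cdots,e_n$ in which
\begin{equation*}
Q(x)=\sum_k\mathrm{e}^{\theta_k}x_k^2,\qquad Q'(x)=\sum_k\mathrm{e}^{-\theta_k}x_k^2.
\end{equation*}
Put $\tau_k=\tanh(\theta_k/2)$. If $\ell_i^2$ has coefficients $s_i=\gamma_i^{-1/\alpha}$ in $Q$ and $s_i'=(\gamma_i')^{-1/\alpha}$ in $Q'$, then its coefficient in $\bar Q$ is $H(s_i,s_i')$, where
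\begin{equation*}
H(s,s')=\Bigl(\frac{s^{-\alpha}+(s')^{-\alpha}}{2}\Bigr)^{-1/\alpha}.
\end{equation*}

\emph{Step 1: the determinant}. The power mean $H$ is concave and homogeneous of degree one, hence superadditive. Thus
\begin{equation*}
\bar Q(e_k)\leq H(Q(e_k),Q'(e_k))=(\cosh\alpha\theta_k)^{-1/\alpha}.
\end{equation*}
By Bernoulli's inequality and $|\tau_k|\leq\min(1,|\theta_k|/2)$,
\begin{equation*}
(\cosh\alpha\theta_k)^{1/\alpha}\geq1+\tfrac{\alpha}{2}\theta_k^2\geq1+2\alpha\tau_k^2\geq(1-\tfrac{\alpha}{2}\tau_k^2)^{-1}.
\end{equation*}
Hadamard's inequality $\det\bar Q\leq\prod_k\bar Q(e_k)$ now gives
\begin{equation}\label{det}
J_V(\bar\gamma)\geq\int_{\R^n}\exp\Bigl(-\sum_k(1-\tfrac{\alpha}{2}\tau_k^2)u_k^2\Bigr)\dd u.
\end{equation}

\emph{Step 2: the distance}. Since $\alpha<1$, we have $H(s,s')\leq2^{1/\alpha}(1/s+1/s')^{-1}$. The Cauchy--Schwarz inequality, applied to each $\ell_i$, therefore gives
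\begin{equation*}
\bar Q(z+z')\leq2^{1/\alpha}(Q(z)+Q'(z')).
\end{equation*}
Minimizing the right side over $z+z'=x-y$, one coordinate at a time, we get
\begin{equation*}
\bar Q(x-y)\leq2^{1/\alpha}\sum_k\frac{(x_k-y_k)^2}{2\cosh\theta_k}.
\end{equation*}
Let $\Lambda$ be the diagonal matrix with entries $\mathrm{e}^{\theta_k/2}$. For $x\in A$ and $y\in B$, put
\begin{equation*}
u=\tfrac12(\Lambda x+\Lambda^{-1}y),\qquad v=\tfrac12(\Lambda x-\Lambda^{-1}y).
\end{equation*}
Then $x_k-y_k=2\cosh(\theta_k/2)(v_k-\tau_ku_k)$. As $\cosh^2(\theta/2)\leq\cosh\theta$, we obtain
\begin{equation*}
\Delta\leq2^{2+1/\alpha}\sum_k(v_k^2+\tau_k^2u_k^2).
\end{equation*}
Since $b=\frac{\alpha}{2}2^{-2-1/\alpha}$, it follows that
\begin{equation}\label{gain}
\tfrac12(Q(x)+Q'(y))=\sum_k(u_k^2+v_k^2)\geq\sum_k(1-\tfrac{\alpha}{2}\tau_k^2)u_k^2+b\Delta.
\end{equation}

\emph{Step 3}. Let $f_0$ and $f_1$ be the restrictions of $\exp(-\sum_kz_k^2)$ to $\Lambda A$ and $\Lambda^{-1}B$, extended by zero. The Jacobians cancel, so $\int f_0\int f_1=J_A(\gamma)J_B(\gamma')$. Let $f$ be $\mathrm{e}^{-b\Delta}$ times the integrand in (\ref{det}). By (\ref{gain}) the Pr\'{e}kopa--Leindler inequality applies, and (\ref{det}) gives (\ref{key}). $\Box$

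\textbf{Theorem 1} (Analytic form). Let $0<p<2$. For every $n$-dimensional $V\subset L^p$ and all nonempty Borel sets $A,B\subset V$,
\begin{equation*}
\sqrt{\mu_V(A)\mu_V(B)}\leq\exp\bigl(-cn^{1-2/p}\dist(A,B)^2\bigr)+\mathrm{e}^{-n}.
\end{equation*}

\textbf{Proof}. Put $\sigma(\gamma)=\max\{\|x\|:Q_\gamma(x)=1\}$. In (\ref{key}) we have $\Delta\geq\dist(A,B)^2/\sigma(\bar\gamma)^2$. A second application of the Pr\'{e}kopa--Leindler inequality, now on the convex set $\Omega$, gives
\begin{equation}\label{mix}
\sqrt{\mu_\cL(A)\mu_\cL(B)}\leq\int_\Omega\exp\bigl(-b\dist(A,B)^2/\sigma^2\bigr)\dd\Pi.
\end{equation}
It remains to bound $\sigma$. Fix $\gamma$, and choose $e$ with $Q_\gamma(e)=1$ and $\|e\|=\sigma(\gamma)$. A vector with density $\mathrm{e}^{-Q_\gamma}/J_V(\gamma)$ can be written as $Z=\xi e+Z'$, where $Z'$ is $Q_\gamma$-orthogonal to $e$ and $\xi$ is centred normal with variance $\frac12$. The vector $\tilde Z=\xi e-Z'$ has the same law, and
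\begin{equation*}
2|\xi|\sigma(\gamma)=\|Z+\tilde Z\|\leq2^{1/r}\max(\|Z\|,\|\tilde Z\|).
\end{equation*}
We take moments of order $2n$, use $E\xi^{2n}\geq(n/2\mathrm{e})^n$, and integrate in $\gamma$. This gives
\begin{equation*}
\int\sigma^{2n}\dd\Pi\leq(C/n)^n\int\|x\|^{2n}\dd\mu_\cL.
\end{equation*}
Along the sequence of lemma 1 the last integral tends to $\Gamma(3n/p)/\Gamma(n/p)\leq(3n/p)^{2n/p}$. By Markov's inequality, eventually $\Pi(\sigma>Cn^{1/p-1/2})\leq\mathrm{e}^{-n}$. We insert this in (\ref{mix}) and pass to the limit. $\Box$

\textbf{Theorem 2} (Geometric form). Let $0<p<\infty$. For every $n$-dimensional $V\subset L^p$ and all nonempty Borel sets $A,B\subset M_V$,
\begin{equation}\label{conc}
\lambda_V(A)\lambda_V(B)\leq\exp\bigl(-cn\dist(A,B)^q\bigr).
\end{equation}
For $1\leq p\leq2$ the constant $c$ can be taken independent of $p$.

\textbf{Proof}. We may assume $d=\dist(A,B)>0$. For $p\geq2$ we recall the argument of [11]. Clarkson's inequality gives $\|\frac{x+y}{2}\|^p\leq1-(d/2)^p$ for $x\in A$, $y\in B$. The Pr\'{e}kopa--Leindler inequality for indicators then bounds the left side of (\ref{conc}) by $(1-(d/2)^p)^{2n/p}$.

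Let $p<2$. Note that $d^r\leq2$, and put $\delta=4^{-1/r}d\leq1$. The closed $\delta$-neighbourhoods $A_\delta,B_\delta$ in $V$ are at distance at least $2^{-1/r}d$. By (\ref{polar}),
\begin{equation*}
\lambda_V(A)\leq\mu_V(LA_\delta)+C\mathrm{e}^{-cn\delta^2},
\end{equation*}
and likewise for $B$. Theorem 1 for $LA_\delta$ and $LB_\delta$ gives $\lambda_V(A)\lambda_V(B)\leq C\mathrm{e}^{-cnd^2}$. The sets are disjoint, so this product is also at most $\frac14$. A weighted geometric mean of the two bounds removes the factor $C$. Finally, $b$, the constants in (\ref{polar}) and those in the estimate of $\sigma$ are uniform for $1\leq p<2$, and the constant of lemma 1 does not enter. $\Box$

\textbf{Remark 2}. The order of the exponent is optimal for every $p$. The space $\ell_q^n$ is isometric to a subspace of $L^p$: use step functions if $p\geq2$, and independent normal variables if $p\leq2$. In its ball, the caps $\{\pm a_1\geq\varepsilon\}$, $\varepsilon\leq\frac14$, are at distance $2\varepsilon$. Let $s^q=1-(2\varepsilon)^q$. The map $a\mapsto(\varepsilon+sa_1/2,sa_2,\cdots,sa_n)$ sends the half ball $\{a_1\geq0\}$ into the first cap. So each cap has measure at least $s^n/4\geq\frac14\mathrm{e}^{-Cn\varepsilon^q}$.

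We shall also need a comparison of moments.

\textbf{Lemma 3}. For $0<p<\infty$, $k\geq p$ and any linear functional $\ell$ on $V$, we have $E_V|\ell|^k\leq C_k(E_V|\ell|^p)^{k/p}$.

\textbf{Proof}. For $p\geq1$ the set $M_V$ is convex, and this is the usual consequence of Borell's lemma ([21], appendix III). For $p<1$ we adapt its proof to $\Pi$. Given $\gamma$, the functional $\ell$ is centred normal with variance $v(\gamma)^2/2$, where $v(\gamma)=\max\{\ell(x):Q_\gamma(x)\leq1\}$. By lemma 2 with $A=B=V$, the continuous density of $\Pi$ is log-concave.

If $s>1$ and $\gamma''=(1-1/s)\gamma'+\gamma/s$, then $Q_{\gamma''}\leq s^{2/p}Q_\gamma$, so $v(\gamma'')\geq s^{-1/p}v(\gamma)$. Let $v_0$ be a median of $v$. Then
\begin{equation*}
(1-\tfrac1s)\Omega+\tfrac1s\{v>s^{1/p}v_0\}\subset\{v>v_0\},
\end{equation*}
and hence $\Pi(v>s^{1/p}v_0)\leq2^{-s}$. Thus $\int v^k\dd\Pi\leq C_kv_0^k\leq C_k(2\int v^p\dd\Pi)^{k/p}$. This proves the comparison for $\mu_\cL$, and by lemma 1 for $\mu_V$. It passes to the direction $\Theta=Z_V/\|Z_V\|$ because $E\|Z_V\|^k\geq(E\|Z_V\|^p)^{k/p}$. It passes to $X_V$ because $E_V|\ell|^k=\frac{n}{n+k}E|\ell(\Theta)|^k$. $\Box$

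\section{The average values and variances of functionals for arbitrary discretizations}

We begin with functionals of no special form.

\textbf{Theorem 3}. Let $0<p<\infty$.

(i) If $\dim V=n$, $0<\beta\leq1$ and $|Y(x)-Y(y)|\leq\|x-y\|^\beta$ on $M_V$, then
\begin{equation}\label{var}
D_VY\leq E_V(Y-\med_VY)^2\leq Cn^{-2\beta/q},
\end{equation}
where $\med_VY$ is any median of $Y(X_V)$.

(ii) Let $Y_1,\cdots,Y_k$ be uniformly continuous on $M$, and let $h$ be continuous on $\R^k$. For every discretization we have $DY_i=0$ and
\begin{equation*}
E_{V_j}h(Y_1,\cdots,Y_k)-h(E_{V_j}Y_1,\cdots,E_{V_j}Y_k)\rightarrow0.
\end{equation*}
In particular $Eh(Y_1,\cdots,Y_k)=h(EY_1,\cdots,EY_k)$ whenever the $EY_i$ exist.

\textbf{Proof}. Suppose that $|Y(x)-Y(y)|\geq s$ implies $\|x-y\|\geq\delta$. Apply theorem 2 to $\{Y\leq\med_VY\}$ and $\{Y\geq\med_VY+s\}$, and do the same for $-Y$. We get
\begin{equation*}
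\lambda_V(|Y-\med_VY|\geq s)\leq4\mathrm{e}^{-cn\delta^q}.
\end{equation*}
For (i), take $\delta=s^{1/\beta}$ and integrate. For (ii), a uniformly continuous functional is bounded on $M$, as one sees by dividing the segment from $0$ to $x$ into a fixed number of equal parts. So the tail bound gives $DY_i=0$. The last assertion follows since $h$ is uniformly continuous on bounded sets. $\Box$

The rate in (\ref{var}) is attained by $Y=|a_1|^\beta$ on $\ell_q^n$, because $n^{1/q}a_1$ converges in law to $\rho_q$.

Next we consider the integral functionals
\begin{equation}\label{Y}
Y(x)=\int_0^1\cdots\int_0^1g(t_1,x(t_1),\cdots,t_m,x(t_m))\dd t_1\cdots\dd t_m=\int g\,\dd\nu_x^{\otimes m}.
\end{equation}
We assume that $g$ is Borel, is continuous in $(u_1,\cdots,u_m)$, and satisfies $|g|\leq\Psi(u_1)\cdots\Psi(u_m)$ for a continuous function $\Psi\geq1$. No continuity in the $t_i$ is required, so integrals over subintervals are included.

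\textbf{Theorem 4}. Let $0<p<\infty$, let $(V_j)$ be any discretization, and assume one of the following conditions:

$H_1$. (Growth condition): $\Psi(u)=o(|u|^p)$ as $|u|\rightarrow\infty$;

$H_2$. (Moment condition): $\sup_j\int\Psi(u)^{2m+1}\dd\nu_{V_j}<\infty$.

Then the following statements hold.

(i) $DY=0$.

(ii) If $(V_j)$ has the limit law $\nu$, then
\begin{equation}\label{mean}
EY=\int g\,\dd\nu^{\otimes m}.
\end{equation}

(iii) If $(V_j)$ has a limit law and $Y_1,\cdots,Y_k$ are such functionals, then $Eh(Y_1,\cdots,Y_k)=h(EY_1,\cdots,EY_k)$ for every continuous $h$ of at most quadratic growth. If all the $Y_i$ satisfy $H_1$, this holds for every continuous $h$.

\textbf{Proof}. Suppose that the limit law $\nu$ exists, and write $X_j=X_{V_j}$. We show that $Y(X_j)$ converges in mean square to the right side of (\ref{mean}). This gives (ii) and (iii), since under $H_1$ the functional is bounded on $M$. It also gives (i), by remark 1 applied to each subsequence.

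If $f$ is bounded and Lipschitz on $[0,1]\times\R$, then $|f(t,u)-f(t,v)|\leq C_f|u-v|^r$. Hence
\begin{equation}\label{test}
\Bigl|\int f\dd\nu_x-\int f\dd\nu_y\Bigr|\leq C_f\|x-y\|^r.
\end{equation}
By theorem 3, $\int f\dd\nu_{X_j}\rightarrow\int f\dd\nu$ in probability. Countably many such $f$ determine weak convergence. So $\nu_{X_j}\rightarrow\nu$, and therefore $\nu_{X_j}^{\otimes m}\rightarrow\nu^{\otimes m}$, weakly in probability. This settles the case of bounded and jointly continuous $g$.

Next let $g$ be bounded and vanish unless all $|u_i|<K$. We argue as in the theory of Young measures. As a map from $[0,1]^m$ to the separable space $C_0((-K,K)^m)$, the function $g$ is Bochner integrable. So there are bounded jointly continuous $g'$ with $\int\sup_u|g-g'|\dd t_1\cdots\dd t_m$ arbitrarily small. The first marginals of $\nu_x$ and $\nu$ are uniform, so the claim passes from $g'$ to $g$.

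In general, let $Y_K$ correspond to $g\prod_i\chi(u_i/K)$, where $\chi:\R\rightarrow[0,1]$ is continuous, compactly supported and equal to one on $[-1,1]$. Then
\begin{equation*}
|Y(x)-Y_K(x)|\leq m\Bigl(\int\Psi\dd\nu_x\Bigr)^{m-1}\int_{|u|>K}\Psi\dd\nu_x.
\end{equation*}
Under $H_1$ this tends to zero uniformly on $M$ as $K\rightarrow\infty$. Under $H_2$, the inequalities of H\"{o}lder and Jensen give
\begin{equation*}
E_{V_j}(Y-Y_K)^2\leq m^2\Bigl(\int\Psi^{2m}\dd\nu_{V_j}\Bigr)^{1-1/m}\Bigl(\int_{|u|>K}\Psi^{2m}\dd\nu_{V_j}\Bigr)^{1/m}.
\end{equation*}
This tends to zero uniformly in $j$, because $\nu_{V_j}(|u|>K)\leq K^{-p}$. In both cases $\int\Psi\dd\nu<\infty$ by Fatou's lemma, so the truncated integrals in (\ref{mean}) converge too. $\Box$

\textbf{Remark 3}. For step functions on $n$ equal cells, a coordinate has density proportional to $(1-|u|^p/n)_+^{(n-1)/p}$. It converges to the density of $\rho_p$ and is bounded by a constant multiple of it. So $\nu=\dd t\otimes\rho_p$, and theorem 4 recovers (\ref{liu}) whenever $\int\Psi^{2m+1}\dd\rho_p<\infty$. It is stated in section 3 of [2] that the variance is in general nonzero when $g$ depends on the $t_i$. By theorem 4 this cannot happen under $H_1$ or $H_2$.

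\textbf{Remark 4}. Liu also treats the positive part $M^+=\{x\in M:x\geq0\}$. For step functions this case follows from ours by the map $x\mapsto|x|$. For general subspaces and $p=1$, however, concentration on $M^+$ is false. Let $h_1,\cdots,h_{n-1}$ be supported on disjoint intervals and equal to $\pm1$ on their two halves, the first interval being $[0,\frac12]$. Then $x=a+\sum a_ih_i$ lies in $M^+$ exactly when $\max|a_i|\leq a\leq1$. The variance of $\int xh_1\dd t=a_1/2$ tends to $\frac1{12}$.

\section{Further results and discussions}

By theorem 4, the discretization affects $EY$ only through its limit law. We now study this law.

\subsection{Nearby discretizations give the same average values}

\textbf{Definition 3}. Let $0<\varepsilon\leq\frac14$, and let $U,V\subset L^p$ be finite-dimensional. We call $U$ an \emph{$\varepsilon$-model} of $V$ if $\dim U\geq(1-\varepsilon)\dim V$ and there is a linear map $S:U\rightarrow V$ with $\|Sx-x\|^r\leq\varepsilon\|x\|^r$ for all $x\in U$.

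\textbf{Theorem 5}. Let $0<p<\infty$, let $U$ be an $\varepsilon$-model of $V$, and let $n=\dim V$. If $|Y(x)-Y(y)|\leq\|x-y\|^r$ on $M$, then
\begin{equation*}
|E_UY-E_VY|\leq C\eta^{r/q},\qquad\eta=\varepsilon\log\frac1\varepsilon+\frac{\log2n}{n}.
\end{equation*}

\textbf{Proof}. The map $S$ is injective. Put $W=SU$ and $k=\dim W$, and write $|\cdot|$ for volume in the appropriate dimension.

We first bound the sections of $M_V$ parallel to $W$. The function $y\mapsto\int_W\mathrm{e}^{-\|y+x\|^p}\dd x$ on $V$ is largest at zero. For $p\geq1$ this holds because it is even and log-concave. For $p<1$ the same property holds for every $\mathrm{e}^{-Q_\gamma}$, hence for $f_\cL$, and lemma 1 applies. By scaling, with $s=k/p$,
\begin{equation*}
|M_V\cap(y+W)|\leq\mathrm{e}^s\int_W\mathrm{e}^{-s\|x\|^p}\dd x=\mathrm{e}^ss^{-s}\Gamma(1+s)|M_W|\leq C\sqrt n\,|M_W|.
\end{equation*}
Let $K$ be the image of $M_V$ in $V/W$, with $|K|=1$ if $W=V$. Fubini's theorem gives $|M_V|\leq C\sqrt n\,|M_W||K|$.

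Now put $A=\{x\in M_U:Y(x)\leq\med_UY\}$ and
\begin{equation*}
A_1=(1+\varepsilon)^{-1/r}SA\subset M_W,\qquad A_2=(1-\varepsilon)^{1/r}A_1+\varepsilon^{1/r}M_V\subset M_V.
\end{equation*}
Let $\vartheta=(\frac{1-\varepsilon}{1+\varepsilon})^{1/r}$. Since $M_W\subset(1-\varepsilon)^{-1/r}SM_U$, we have $|A_1|\geq\frac12\vartheta^k|M_W|$. Over each point of $\varepsilon^{1/r}K$, the set $A_2$ contains a translate of $(1-\varepsilon)^{1/r}A_1$. As $n-k\leq\varepsilon n$, we obtain
\begin{equation*}
\lambda_V(A_2)\geq\frac{\varepsilon^{(n-k)/r}(1-\varepsilon)^{k/r}\vartheta^k}{C\sqrt n}\geq\mathrm{e}^{-Cn\eta}.
\end{equation*}
Every $z\in A_2$ has the form $\vartheta Sx+\varepsilon^{1/r}y$ with $x\in A$ and $y\in M_V$. Then $\|z-x\|^r\leq2\varepsilon+(1-\vartheta)^r\leq C\varepsilon^r$, so $Y\leq\med_UY+C\varepsilon^r$ on $A_2$.

By theorem 2, the distance from $A_2$ to $\{x\in M_V:Y(x)\geq\med_VY\}$ is at most $C\eta^{1/q}$. Therefore $\med_VY\leq\med_UY+C\eta^{r/q}$. We apply this also to $-Y$, and replace the medians by the means using (\ref{var}). $\Box$

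By (\ref{test}), if $U_j$ is an $\varepsilon_j$-model of $V_j$ and $\varepsilon_j\rightarrow0$, then a limit law of either discretization is also the limit law of the other.

\subsection{The average values for splines and polynomials}

Let $W\subset L^p$ have dimension $d\geq1$, and extend its elements by zero outside $[0,1]$. For $0<h<1$ and $k=\lfloor1/h\rfloor$, let $W[h]$ be the space of functions
\begin{equation*}
x(t)=\sum_{i=0}^{k-1}w_i(t/h-i),\qquad w_i\in W.
\end{equation*}

\textbf{Lemma 4}. Let $(V_j)$ be a discretization. Suppose that for each $\varepsilon\in(0,\frac14]$ there are a space $W$ and numbers $h_j\rightarrow0$ such that $V_j$ and $W[h_j]$ have a common $\varepsilon$-model for all large $j$. Then $(V_j)$ has a limit law of the form $\dd t\otimes\rho$.

\textbf{Proof}. Under $\mu_{W[h]}$ the functions $h^{1/p}w_i$ are independent with law $\mu_W$. Since $kh\rightarrow1$, (\ref{polar}) and (\ref{test}) show that $\nu_{W[h]}\rightarrow\dd t\otimes\rho_W$ as $h\rightarrow0$. Here $\rho_W$ is the law of $(p/d)^{1/p}Z_W(T)$, with $T$ independent of $Z_W$. For bounded Lipschitz $f$, two applications of theorem 5 give
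\begin{equation*}
\limsup_{j}\Bigl|\int f\dd\nu_{V_j}-\int f\,\dd t\,\dd\rho_W\Bigr|\leq C_f\Bigl(\varepsilon\log\frac1\varepsilon\Bigr)^{r/q}.
\end{equation*}
The laws $\rho_W$ have $p$-th absolute moment one, so they converge weakly along some sequence $\varepsilon\rightarrow0$. Their limit is the required $\rho$. $\Box$

\textbf{Theorem 6}. Let $0<p<\infty$.

(i) Fix integers $-1\leq s<d$. The splines of degree at most $d$ and class $C^s$ on $j$ equal cells have a limit law $\dd t\otimes\rho_{p,d,s}$, where $s=-1$ means that no continuity is required. The periodic splines have the same limit law.

(ii) The trigonometric polynomials of period one and degree at most $j$ have a limit law $\dd t\otimes\rho_p^*$.

(iii) The algebraic polynomials of degree at most $j$ have a limit law, namely the law of
\begin{equation*}
\bigl(T,\ \omega(T)^{1/p}\xi\bigr),\qquad\omega(t)=\frac{1}{\pi\sqrt{t(1-t)}},
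\end{equation*}
where $\xi$ is independent of $T$ and has the law $\rho_p^*$ of (ii).

The laws $\rho_{p,d,s}$ and $\rho_p^*$ have $p$-th absolute moment one. For periodic splines and trigonometric polynomials, $H_2$ holds for every $\Psi$ of polynomial growth.

\textbf{Proof}. (i) The spline space has dimension $(d-s)j+s+1$. Let $W$ consist of the splines on $N$ cells whose derivatives of orders $0,\cdots,s$ vanish at both endpoints. Then $\dim W\geq(d-s)N-s-1$, and $W[N/j]$ consists of periodic splines on $j$ cells. If $N$ is large, it is an $\varepsilon$-model of both spline spaces for all large $j$. We apply lemma 4 to the sequence in which the two kinds of spaces alternate.

(ii) We construct many band-limited functions that live essentially on one interval, in the spirit of Landau and Pollak [22]. Fourier transforms are taken with kernel $\mathrm{e}^{-2\pi\mathrm{i}st}$. Fix $0<\delta\leq\frac18$ and $a=1+\delta$. Choose a real Schwartz function $\varphi$ with spectrum in $[-\frac12,\frac12]$, with $\varphi(0)=1$ and $\varphi(ai)=0$ for all integers $i\neq0$. For example, multiply $\sin(\pi t/a)/(\pi t/a)$ by a Schwartz function with narrow spectrum and value one at zero.

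Let $\mathcal H$ be the span of the functions $\varphi(t-ai)$ with $\sqrt N\leq ai\leq N-\sqrt N$. For large $N$ we have $\dim\mathcal H\geq(1-\delta)N$. Let $f=\sum c_i\varphi(t-ai)\in\mathcal H$ with $\max|c_i|=1$. Then $f(ai)=c_i$ and $|f'|\leq C_\varphi$, so $\|f\|_{L^p[0,N]}\geq c_\varphi$. Outside $[0,N]$ we have, for every $K>0$,
\begin{equation*}
|f(t)|\leq C_{\varphi,K}\,N\bigl(\sqrt N+\dist(t,[0,N])\bigr)^{-K}.
\end{equation*}
Taking $K$ large and then $N$ large, we get numbers $\delta_l$ such that
\begin{equation}\label{tail}
\|f\|_{L^p[lN,(l+1)N]}\leq\delta_l\|f\|_{L^p[0,N]}\quad(f\in\mathcal H,\ l\in\mathbb Z),\qquad\sum_{l\neq0}\delta_l^r\leq\delta.
\end{equation}
Let $W$ consist of the restrictions of $f(Nt)$ to $[0,1]$, where $f\in\mathcal H$. It has the same dimension as $\mathcal H$.

An element $x\in W[h]$ is given by $f_0,\cdots,f_{k-1}\in\mathcal H$. The function
\begin{equation*}
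\tilde x(t)=\sum_if_i(N(t/h-i)),\qquad t\in\R,
\end{equation*}
has spectrum in $[-\frac{N}{2h},\frac{N}{2h}]$. Write $\tilde x=\sum_lx_l$, where $x_l$ is obtained by restricting every $f_i$ to $[lN,(l+1)N)$. Then $x_0=x$. The terms of $x_l$ have disjoint supports, which together lie in an interval of length at most one. By (\ref{tail}), $\|x_l\|_{L^p(\R)}\leq\delta_l\|x\|$. Consequently each of the maps
\begin{equation*}
S_1x(t)=\sum_{i\in\mathbb Z}\tilde x(t+i),\qquad S_2x(t)=\sum_{i\in\mathbb Z}\bigl(\tilde x(2i+t)+\tilde x(2i-t)\bigr)\qquad(0\leq t\leq1)
\end{equation*}
satisfies $\|Sx-x\|^r\leq2\delta\|x\|^r$.

For $h=N/(2j)$, Poisson summation shows that $S_1x$ is a trigonometric polynomial of degree at most $j$. For large $j$ we have $\dim W[h]\geq(1-2\delta)(2j+1)$. So $W[h]$ is a $2\delta$-model of this space, and lemma 4 gives (ii).

(iii) Take $h=N/j$ instead. In the same way, $S_2$ makes $W[h]$ a $2\delta$-model of $\mathcal C_j=\mathrm{span}\{\cos\pi lt:0\leq l\leq j\}$ for large $j$. Put $\psi(t)=(1-\cos\pi t)/2$ and $w=(\psi')^{1/p}$. The isometry $x\mapsto w\cdot(x\circ\psi)$ of $L^p$ maps the algebraic polynomials of degree at most $j$ onto $w\mathcal C_j$.

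Given $\varepsilon$, let $U$ consist of the elements of $W[h]$ supported on those cells $[ih,(i+1)h]$ that lie in $[\varepsilon/4,1-\varepsilon/4]$. For large $j$ it is an $\varepsilon$-model of $W[h]$. Let $w_h$ equal $w(ih)$ on the $i$-th of these cells, and equal one elsewhere. Division by $w_h$ preserves $U$, so $Sx=w\,S_2(x/w_h)$ maps $U$ into $w\mathcal C_j$. By the uniform continuity of $w$,
\begin{equation*}
\|Sx-x\|^r\leq\Bigl(2\delta\Bigl(\frac{\max w}{w(\varepsilon/4)}\Bigr)^r+o(1)\Bigr)\|x\|^r\qquad(j\rightarrow\infty).
\end{equation*}
If $\delta$ is small enough in terms of $\varepsilon$, then $U$ is also an $\varepsilon$-model of $w\mathcal C_j$ for large $j$. We apply lemma 4 to the sequence in which the spaces $w\mathcal C_j$ alternate with those of (ii). It follows that $(w\mathcal C_j)$ has the limit law $\dd t\otimes\rho_p^*$.

For bounded continuous $f$ and $y=w\cdot(x\circ\psi)$, we have
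\begin{equation*}
\int_0^1f(t,x(t))\dd t=\int_0^1f\bigl(\psi(t),y(t)/w(t)\bigr)\psi'(t)\dd t.
\end{equation*}
Theorem 4 applies to the right side as a functional of $y$. Since $\psi'(t)=1/\omega(\psi(t))$, changing the variable back gives (iii).

It remains to prove the last two assertions. For trigonometric polynomials, translation invariance gives $E|X_{V_j}(t)|^p\leq1$ for every $t$. For periodic splines it gives $E\int_I|X_{V_j}|^p\dd t\leq1/j$ for every cell $I$. Polynomials of degree at most $d$ satisfy $\sup_I|x|^p\leq C_d\,j\int_I|x|^p\dd t$, so here $E|X_{V_j}(t)|^p\leq C_d$. By lemma 3, in both cases each moment of $\nu_{V_j}$ is bounded in $j$. This proves $H_2$, and allows us to pass to the limit in $\int|u|^p\dd\nu_V=n/(n+p)$. $\Box$

\subsection{All possible average values for $p\leq2$}

Theorem 7 of [2] produces different average values from different partitions. For $p\leq2$ we can describe everything that occurs. Let $G$ be a standard normal variable. Let $\mathcal G$ be the set of laws of pairs $(T,\zeta G)$, where $T$ is uniform on $[0,1]$, $\zeta\geq0$, $G$ is independent of $(T,\zeta)$, and $E|\zeta G|^p\leq1$. The scale $\zeta$ may depend on $T$.

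\textbf{Theorem 7}. Let $0<p\leq2$. A probability measure on $[0,1]\times\R$ is the limit law of some discretization if and only if it belongs to $\mathcal G$. Moreover, each element of $\mathcal G$ is the limit law of an increasing sequence of subspaces of $C[0,1]$ whose union contains all polynomials.

\textbf{Proof}. \emph{Necessity}. The moment bound makes the pairs $(T,\zeta)$ tight. With Fatou's lemma, this shows that $\mathcal G$ is weakly closed. Let $Z$ be a mixture of centred Gaussian vectors in $V$, independent of $T$, with $E\|Z\|^p=1$. Given $T$ and the mixing parameter, $Z(T)$ is centred normal, so the law of $(T,Z(T))$ lies in $\mathcal G$. It follows that the law of $(T,Z_V(T)/L)$ lies in $\mathcal G$, directly if $p=2$, and by lemma 1 and closedness if $p<2$. By (\ref{polar}) and (\ref{test}), every limit law is a weak limit of such laws.

\emph{Sufficiency}. Let $\nu\in\mathcal G$ be the law of $(T,\zeta G)$, and let $k\geq4$. Define $\zeta_k$ by replacing $\zeta$ with a constant on an independent event of probability $1/k$, the constant being chosen so that $E|\zeta_kG|^p=1$.

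Each cell $[\frac ik,\frac{i+1}k)$, with normalized Lebesgue measure, carries random vectors of any prescribed law. Hence there are functions $z,G_1,\cdots,G_k$ on the probability space $[0,1]$ with two properties: the pair $(\lfloor kt\rfloor,z(t))$ has the law of $(\lfloor kT\rfloor,\zeta_k)$, and the $G_i$ are standard normal and independent of each other and of this pair. Let $U_k$ be the span of $zG_1,\cdots,zG_k$.

For $x=\sum a_izG_i$, the norm $\|x\|$ is the Euclidean length $|a|$, and $(\lfloor kt\rfloor,x(t))$ has the law of $(\lfloor kT\rfloor,|a|\zeta_kG)$. Under $\lambda_{U_k}$ we have $|a|\rightarrow1$ in probability. So $(U_k)$ has the limit law $\nu$.

Approximating the basis of $U_k$ by continuous functions, we find a $k$-dimensional space $W_k\subset C[0,1]$ of which $U_k$ is a $\frac1k$-model. Put $V_0=\{0\}$ and
\begin{equation*}
V_j=V_{j-1}+\R t^{j-1}+W_{k_j},\qquad k_j=4j(\dim V_{j-1}+1).
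\end{equation*}
For $j\geq4$ the space $U_{k_j}$ is a $\frac1j$-model of $V_j$. By theorem 5, $(V_j)$ has the limit law $\nu$. $\Box$

For example, let $0<a<p\leq2$ and $Y=\int_0^1|x(t)|^a\dd t$. By theorems 4 and 7 and Jensen's inequality, the possible values of $EY$ fill exactly the interval
\begin{equation*}
\bigl[\,0,\ E|G|^a/(E|G|^p)^{a/p}\,\bigr].
\end{equation*}

\textbf{Remark 5}. The proof of sufficiency works for every $p$. Necessity fails for $p>2$, because $\rho_p$ then has lighter tails than any nonzero Gaussian scale mixture.

\section{Conclusion}

The three statements in (\ref{liu}) have different natures. For uniformly continuous functionals, the vanishing of the variance is a property of the ball itself, and so is the exchange formula whenever the averages exist. They hold for every $0<p<\infty$ and every discretization, and theorem 2 gives them a quantitative meaning without any convexity. The average value, in contrast, records the discretization through its limit law. This law is stable under small changes of the subspaces, exists for uniform splines and for polynomials, and for $p\leq2$ ranges over an explicit set. We have not characterized the limit laws for $p>2$, and we do not know a closed form for $\rho_p^*$ when $p\neq2$.

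\end{document}
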